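\documentclass[letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\algname}{\textsc{RoleSketch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\att}{\operatorname{att}}
\newcommand{\ov}{\operatorname{ov}}

\title{\algname: Structural node embeddings in linear time\\ by mergeable sketches of attributed walks and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural role of a node can be described by the distribution of the word of attributes that a random walk, or a random tree of walks, reads when it starts there. We present \algname, a message passing algorithm that draws coordinated samples from these distributions for all nodes at once. For words of length $K$ and constant accuracy it takes time $m\cdot K^{O(\log K)}$ on a graph with $m$ edges. Two nodes at total variation distance $\delta$ receive the same word with probability at least $\frac{1-\delta}{1+\delta}-\varepsilon$, even if they lie in different graphs that are processed separately. Up to $\varepsilon$, this is the best guarantee possible. The algorithm rests on a new $L_1$ sketch for distributions on words that supports both mixtures and concatenation. Its size is quasi-polynomial in $K$ and does not depend on the graph or the alphabet. Earlier $L_1$ sketches that support these operations have size exponential in $K$. The result answers a question of Kutzkov on combining coordinated neighborhood sampling with graph labeling.
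\end{abstract}

\section{Introduction}

A discrete node embedding is a short vector of samples from the surroundings of a node. The samples are \emph{coordinated}: all nodes use the same random numbers, so similar nodes tend to draw the same object and embeddings can be compared by Hamming distance~\cite{nethash,nodesketch}. Kutzkov's \textsc{LoNe Sampler}~\cite{lone} computes such embeddings by message passing. Every node holds a small sketch and repeatedly merges the sketches of its neighbors, and the total work is nearly linear in the number of edges.

The objects sampled in~\cite{lone} are single nodes or single attributes. That paper ends by asking whether the approach can capture \emph{structural roles}~\cite{roles}, and in particular whether it can be combined with graph labeling. Single objects say little about roles. Two bank accounts in different countries may behave identically although they have no neighbor in common. Conversely, suppose that a walk from $u$ reads $00\cdots0$ or $11\cdots1$ with equal probability, while a walk from $v$ reads independent random bits. The two nodes see the same attribute frequencies at every distance, but their surroundings are organized very differently.

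The natural remedy is to sample the whole word of attributes along a walk. Such attributed walks are an established description of roles~\cite{role2vec}. If the walk may branch, one obtains a graded form of Weisfeiler--Leman labeling. The difficulty is that a node can read exponentially many words, and that the words change in every round. A sketch must remain coordinated when it is merged with other sketches, and also when its words are extended.

This paper makes the following contributions. Below, $K$ is the length of the words, so $K=k+1$ for walks of $k$ steps.
\begin{itemize}[leftmargin=*]
\item {\bf A mergeable sketch for distributions on words.} From sketches of $\mu$ and $\nu$ one can compute a sketch of any mixture of them, or of their concatenation $\mu\otimes\nu$ (Theorem~\ref{thm:sketch}). Two sketches determine the total variation distance up to an additive $\varepsilon$, regardless of how the two distributions were assembled. For graphs their size is $(K/\varepsilon)^{O(\log K)}$ (Theorem~\ref{thm:overlap}). The best earlier sketch that we know of with these operations has size $2^{O(K^2)}(\varepsilon^{-1}\log|\Sigma|)^{O(K)}$ over an alphabet $\Sigma$~\cite{lwy}. That sketch also allows negative entries and gives relative error.

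\item {\bf Role embeddings for all nodes in linear time.} For fixed $\varepsilon$, \algname{} gives every node a word in total expected time $m\cdot K^{O(\log K)}$. The collision probabilities are within $\varepsilon$ of the optimal worst-case bound and hold across graphs (Theorem~\ref{thm:graph}). The time is $m^{1+o(1)}$ for all $K\le 2^{o(\sqrt{\log m})}$, whereas a bound exponential in $K$ is almost linear only for $K=o(\log m)$.
\end{itemize}
The results are asymptotic. The constants in the exponents are large, and we report no experiments.

\paragraph{Organization of the paper}
Section~\ref{sec:overview} defines the problem and explains the idea. Section~\ref{sec:alg} constructs the sketch and the sampler, and Section~\ref{sec:overlap} uses the sketch to estimate distances. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} lists open problems.

\section{Notation and overview of techniques}\label{sec:overview}

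Let $G=(V,E)$ be a directed or undirected graph with $n$ nodes and $m$ edges. Each node $u$ has a nonempty set $N(u)$ of out-neighbors and an attribute $\att(u)$ from a finite alphabet $\Sigma$. In a graph without attributes one can use degrees. We are given transition probabilities $P(u,v)$ for $v\in N(u)$, for example $P(u,v)=1/|N(u)|$.

{\bf Patterns and roles.}
A \emph{pattern} is a rooted tree $T$ with $K\ge2$ nodes, numbered $1,\dots,K$ in preorder. Map its root to $u$. Whenever a pattern node is mapped to $z$, map each of its children independently to a node drawn from $P(z,\cdot)$. The attributes of the images form a word in $\Sigma^K$. Its distribution $\mu_u$ is the \emph{role} of $u$. If $T$ is a path, the word is an attributed random walk.

Everything below also works when $P$ depends on the pattern edge. In particular, $P(u,v)$ may be proportional to the number of ways to map the child's subtree starting from $v$. These numbers take $O(mK)$ operations to compute. Then $\mu_u=\mathbf f_u/\|\mathbf f_u\|_1$, where $\mathbf f_u[w]$ counts the walks or trees from $u$ that read $w$. This is $L_1$ sampling in the sense of~\cite{lone}, with words in place of nodes.

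{\bf Coordinated sampling.}
The \emph{overlap} of two distributions is $\ov(\mu,\nu)=\sum_w\min(\mu(w),\nu(w))$, and their total variation distance is $\delta=1-\ov(\mu,\nu)$. We use the following standard fact; see~\cite[Theorem 3]{dms}. Give each item $x$ of a finite set an independent exponential variable $e_x$ of mean 1, and for a distribution $A$ select the item that minimizes $e_x/A(x)$. The selected item has law $A$, and for two distributions at distance $\delta$,
\begin{equation}\label{eq:clocks}
\Pr[\text{the same item is selected}]\ \ge\ \frac{1-\delta}{1+\delta}.
\end{equation}
No scheme has a better worst-case guarantee~\cite{bavarian,dms}.\footnote{The collision probability $1-\delta$ stated in~\cite[Theorem 2]{lone} cannot hold for all pairs simultaneously. In a 4-cycle, the uniform distributions on the closed neighborhoods have pairwise overlap $2/3$, so the six pairs would produce four collisions on average. No node lies in all four neighborhoods, so there are never more than three.}

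{\bf Model of computation.}
Operations on real numbers take unit time. All computations share a random function that assigns independent random numbers to names, where a name is a sequence of $O(K)$ letters and integers. The input does not depend on this function.

{\bf Work objective.}
We want a word $s_u$ for every node, distributed approximately as $\mu_u$, such that all pairs nearly satisfy~\eqref{eq:clocks}. The time should be linear in $m$, and nodes should exchange only small sketches with their neighbors.

{\bf The obstacle.}
Suppose each node keeps the $b$ words with the best hash values. After a letter is prepended, the words have new hash values, and the best of them have long been discarded. One could instead rehash only the survivors in each round, but then the result depends on how the distribution was assembled. Consider the uniform distribution on an $N\times N$ grid of words. One node may hold it as a whole and keep $b$ words, while $N$ other nodes hold its rows and keep $Nb$ words between them. If we now rehash and merge the rows, the word selected from the merged sketch is among the first $b$ with probability at most $1/N$. The two distributions are nevertheless equal.

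{\bf The approach.}
We thin the set of words along a fixed binary tree over the positions. Each tree node has a Poisson process of \emph{marks}, and a distribution assigns a weight to every marked word. The weight is computed from the conditional probabilities of the letters, so it depends only on the distribution. A sketch stores the marked prefixes whose weights are not too small.

When sketches are merged, the marked words needed by the mixture must already be stored by its components. The components do not know which mixture they will enter. We therefore replace the usual sharp sampling threshold by a Pareto tail of index about $1/\log K$. Our main lemma shows that a typical word of a distribution then keeps a large weight even when its marks were drawn for \emph{any other} distribution. As a consequence, the errors of successive operations only add up.

\section{\algname}\label{sec:alg}

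Algorithm~\ref{alg:main} shows the overall structure. It uses three operations on sketches. $\textsc{Letter}(a,c)$ sketches the single letter $a$ at position $c$. $\textsc{Mix}$ sketches a mixture of distributions on the same interval of positions. $\textsc{Concat}$ sketches the product of two distributions on adjacent intervals. Because the pattern is numbered in preorder, each of its subtrees occupies an interval.

\begin{algorithm}[h]
\caption{\algname{} for one coordinate of the embedding.}\label{alg:main}
\begin{algorithmic}[0]
\REQUIRE Attributed graph $G=(V,E)$, transition probabilities $P$, pattern $T$
\FOR{each node $c$ of $T$, in order of increasing height}
\FOR{each $u\in V$}
\STATE $sketch_{u,c}\gets\textsc{Letter}(\att(u),c)$
\FOR{each child $c'$ of $c$, from left to right}
\STATE $M\gets\textsc{Mix}$ of the sketches $sketch_{v,c'}$, $v\in N(u)$, with coefficients $P(u,v)$
\STATE $sketch_{u,c}\gets\textsc{Concat}(sketch_{u,c},M)$
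\ENDFOR
\ENDFOR
\ENDFOR
\FOR{each $u\in V$}
\STATE Output $s_u=\textsc{Sample}(sketch_{u,1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Marked words and their weights}

Put $H=\lfloor\log_2K\rfloor+1$, and fix parameters
\[
0<\alpha\le\frac1{4H},\qquad \ell\ge K .
\]
An \emph{interval} is a set of consecutive positions in $\{1,\dots,K\}$. It is \emph{dyadic} if it has the form $\{c2^d+1,\dots,(c+1)2^d\}$. The letter $I$ always denotes a dyadic interval, and $I',I''$ denote its left and right halves. There are fewer than $2K$ dyadic intervals, and each position lies in at most $H$ of them. The maximal dyadic subintervals of an interval $J$ are its \emph{blocks}. They partition $J$, and there are at most $2H$ of them.

A \emph{marked word} on $J$ is a pair $x=(w,t)$, where $w\in\Sigma^J$ and $t$ assigns a mark $t_I>0$ to every dyadic $I\subseteq J$. To restrict $x$ to a subinterval, keep the letters and the marks that lie inside it. We write $x_{\le i}$ and $x_{<i}$ for the restrictions to the positions up to $i$ and before $i$. The integral $\int\cdot\,dx$ sums over $w$ and integrates over the marks with respect to $\prod_I\ell\,dt_I$.

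{\bf Particles.}
The shared randomness selects a countable set $\cP_J$ of marked words on each interval $J$. We call them \emph{particles}. All Poisson processes below are independent and have rate $\ell$ on $(0,\infty)$.
\begin{itemize}[leftmargin=*]
\item For each position $i$ and letter $a$ take a Poisson process. The set $\cP_{\{i\}}$ contains $(a,t)$ for each of its points $t$.
\item For dyadic $I$ with $|I|>1$, take a Poisson process for each pair in $\cP_{I'}\times\cP_{I''}$. The set $\cP_I$ contains that pair with the additional mark $t_I=t$, for each of its points $t$.
\item For any other interval $J$, the set $\cP_J$ is the product of the sets $\cP_I$ over the blocks of $J$.
\end{itemize}
A particle is named by its interval, its letters and the ranks of its marks in their processes. Hence the processes can be generated on demand, in increasing order. Restrictions of particles are particles, and the particle sets of disjoint intervals are independent. Applying Campbell's formula once for each dyadic interval gives, for every measurable $g\ge0$,
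\begin{equation}\label{eq:campbell}
\E\sum_{x\in\cP_J}g(x)=\int g(x)\,dx .
\end{equation}

{\bf Weights.}
Given marks $t$ and a number $y_i\in[0,1]$ for each position, define from the leaves upward
\[
\sigma_{\{i\}}=y_i,\qquad \sigma_I=\omega_{I'}\,\omega_{I''},\qquad
\omega_I=\frac\alpha\ell\,\xi_I^{1+\alpha}\quad\text{with}\quad \xi_I=\frac{\sigma_I}{\sigma_I+t_I}.
\]
The \emph{weight} $W_J(y,t)$ of an interval $J$ is the product of $\omega_I$ over its blocks. It is zero exactly when $y_i=0$ for some $i\in J$. Direct computation gives
\begin{equation}\label{eq:mass}
\int_0^\infty\omega_I\,\ell\,dt_I=\sigma_I
\end{equation}
and, for positive $y$ and $i\in J$,
\begin{equation}\label{eq:elastic}
\frac{\partial\ln W_J}{\partial\ln y_i}=\prod_{I:\ i\in I\subseteq J}(1+\alpha)(1-\xi_I)\ \in\ [0,2].
\end{equation}
The upper bound uses $(1+\alpha)^H\le e^{1/4}$.

A \emph{predictor} $q$ on $J$ assigns, measurably, a probability distribution $q(\cdot\mid x_{<i})$ on $\Sigma$ to every marked proper prefix. Write $q_i(x)=q(w_i\mid x_{<i})$. A superscript $q$ means that the quantities above are computed from $y_i=q_i(x)$, and $W^q(x)$ is the weight of the whole domain of $x$.

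A distribution $p$ on $\Sigma^J$ defines a predictor that ignores the marks. Conditional probabilities after impossible prefixes are chosen arbitrarily. For a shorter word $w$ we write $p(w)$ for the probability of that prefix.

{\bf Drawing marks.}
We often use the following experiment, which takes \emph{letters from $q$ and marks from $p$}. Visit the positions $i\in J$ from left to right. First draw $w_i$ from $q(\cdot\mid x_{<i})$. Then visit the dyadic intervals $I\subseteq J$ that end at $i$, from the shortest to the longest. For each, draw a fresh $\xi_I\in(0,1)$ with $\Pr[\xi_I\le z]=z^\alpha$, and set $t_I=\sigma^p_I(1-\xi_I)/\xi_I$.

The experiment is well defined if $p=q$ or if $p$ has full support. The mark $t_I$ has conditional density $\omega^p_I/\sigma^p_I$ with respect to $\ell\,dt_I$. These ratios telescope, so the outcome has density
\begin{equation}\label{eq:density}
W^p(x)\prod_{i\in J}\frac{q_i(x)}{p_i(x)} .
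\end{equation}
Taking $p=q$ shows that $\int W^q\,dx=1$ for every predictor $q$.

For a distribution $p$ define
\[
\kappa_p(x)=W^p(x)/p(w)\quad\text{if }p(w)>0,\qquad \kappa_p(x)=0\quad\text{otherwise}.
\]
If $p(w)>0$, this is the probability density of the marks that $p$ draws for the word $w$. The marks inside a subinterval $J'$ are determined by the $p_i$ and $\xi_I$ inside $J'$. This gives the following \emph{restriction property}: their marginal density is $\kappa_{p'}$, where $p'$ is the law under $p$ of the letters in $J'$, conditioned on the letters of $w$ to the left of $J'$.

\begin{lemma}\label{lem:moments}
Let $q$ be a predictor on $J$ and let $Z=\sum_{x\in\cP_J}W^q(x)$. Then $\E Z=1$, and for every integer $r\ge1$,
\[
\|Z\|_r:=(\E Z^r)^{1/r}\le \exp\big((r-1)\alpha K/\ell\big).
\]
\end{lemma}
\begin{proof}
The mean follows from~\eqref{eq:campbell}. Let $\beta=\alpha/\ell$, and let $M_J$ be the supremum of $\|Z\|_r$ over all predictors on $J$.

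For dyadic $I$ with $|I|>1$, let $Y$ be the sum of $\sigma_I^q$ over $\cP_{I'}\times\cP_{I''}$. Then $Y=\sum_{x'\in\cP_{I'}}W^q(x')Z_{x'}$, where $Z_{x'}$ is the total weight of $\cP_{I''}$ under the predictor that continues $x'$. Condition on $\cP_{I'}$ and apply Minkowski's inequality. This gives $\|Y\|_r\le M_{I'}M_{I''}$, and $\|Y\|_r\ge\E Y=1$. For $|I|=1$ let $Y=1$.

Given the particles on the halves, $Z$ is a Poisson sum whose terms are at most $\beta$ and whose mean is $Y$, by~\eqref{eq:mass}. Its $j$-th cumulant therefore lies in $[0,\beta^{j-1}Y]$. A gamma variable with mean $Y$ and scale $\beta$ has cumulants $(j-1)!\,\beta^{j-1}Y$, and moments are polynomials in the cumulants with nonnegative coefficients. So the conditional $r$-th moment of $Z$ is at most
\[
Y(Y+\beta)\cdots(Y+(r-1)\beta)\le\big(Y+(r-1)\beta/2\big)^r .
\]
Thus $\|Z\|_r\le(1+(r-1)\beta/2)\|Y\|_r$.

For a general interval $J$, the same use of Minkowski's inequality bounds $M_J$ by the product of $M_I$ over its blocks. Altogether, fewer than $2K$ dyadic intervals each contribute a factor $1+(r-1)\beta/2$.
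\end{proof}

\subsection{Marks drawn for another distribution}

We now show that the weight under $q$ is rarely small when the letters come from $q$ and the marks come from an arbitrary $p$. At a single position the ratio $p_i/q_i$ has mean at most 1. We carry a moment bound of this kind up the tree. The next lemma shows that each level reduces its exponent by only $O(\alpha)$.

\begin{lemma}\label{lem:concave}
Let $\alpha<\lambda\le1$. Let $\rho\ge0$ and $\xi$ be independent, with $\E\rho^\lambda\le1$ and $\Pr[\xi\le z]=z^\alpha$ for $z\in[0,1]$. Then
\[
\E\big(\xi+(1-\xi)\rho\big)^{\lambda-\alpha}\le1 .
\]
\end{lemma}
\begin{proof}
Put $\gamma=\lambda-\alpha$ and write $\xi=1/(1+s)$, so that $s$ has density $\alpha(1+s)^{-1-\alpha}$. The function
\[
g(r)=\E\big(\xi+(1-\xi)r\big)^\gamma=\alpha\int_0^\infty(1+sr)^\gamma(1+s)^{-1-\lambda}\,ds
\]
is continuous and increasing on $[0,\infty)$, and $g(1)=1$. For $r>0$, differentiate and substitute $z=sr$:
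\[
r^{1-\lambda}g'(r)=\alpha\gamma\int_0^\infty z(1+z)^{\gamma-1}(r+z)^{-1-\lambda}\,dz .
\]
The integral converges and decreases in $r$. Hence $y\mapsto g(y^{1/\lambda})$ is concave. Jensen's inequality gives $\E g(\rho)\le g\big((\E\rho^\lambda)^{1/\lambda}\big)\le1$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $p$ be any distribution on $\Sigma^J$, let $q$ be any predictor on $J$, and let $J'\subseteq J$ be an interval. Then
\[
\int\kappa_p(x)\,\Big(\prod_{i\in J}q_i(x)\Big)\,W^q_{J'}(x)^{-\alpha/8}\,dx\ \le\ 2\ell^2 ,
\]
where the integrand is taken to be zero if some $q_i(x)$ is zero.
\end{lemma}
\begin{proof}
We may assume that $p$ has full support. Indeed, if distributions with full support tend to $p$, their densities $\kappa$ tend to $\kappa_p$ wherever $p(w)>0$, and Fatou's lemma applies. By~\eqref{eq:density}, the integral then equals $\E(W^q_{J'})^{-\alpha/8}$ in the experiment with letters from $q$ and marks from $p$.

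Let $\rho_I=\sigma^p_I/\sigma^q_I$ and $R_I=\omega^p_I/\omega^q_I$. Let $\xi_I$ be the variable drawn in the experiment. The definitions give
\[
R_I=\left(\frac{1+t_I/\sigma^q_I}{1+t_I/\sigma^p_I}\right)^{1+\alpha}=\big(\xi_I+(1-\xi_I)\rho_I\big)^{1+\alpha}.
\]
Put $\lambda_d=2(1+\alpha)^{-d}-1$. Then $\lambda_0=1$ and $(1+\alpha)\lambda_{d+1}=\lambda_d-\alpha$. Moreover $\lambda_d\ge2e^{-1/4}-1>1/2$ for $d\le H$. Let $\cF_I$ denote everything drawn before the first letter of $I$. We claim that for $|I|=2^d$,
\begin{equation}\label{eq:induction}
\E\big[\rho_I^{\lambda_d}\mid\cF_I\big]\le1\qquad\text{and}\qquad \E\big[R_I^{\lambda_{d+1}}\mid\cF_I\big]\le1 .
\end{equation}
The first inequality implies the second by Lemma~\ref{lem:concave}, since $\xi_I$ is drawn after $\rho_I$ has been determined. We prove the first by induction on $d$. For $I=\{i\}$ we have $\rho_I=p_i/q_i$, and its conditional mean is at most 1 because the letter is drawn from $q$. For $d\ge1$ we have $\rho_I=R_{I'}R_{I''}$, and $R_{I'}$ is determined by $\cF_{I''}$. Apply the second inequality to $I''$ and then to $I'$.

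By Jensen's inequality, \eqref{eq:induction} remains true with the smaller exponent $\alpha/4$. Apply it to the blocks of $J'$, from right to left, to get
\begin{equation}\label{eq:ratio}
\E\big(W^p_{J'}/W^q_{J'}\big)^{\alpha/4}\le1 .
\end{equation}
Next, $W^p_{J'}$ is a product of at most $2H$ independent factors $(\alpha/\ell)\xi_I^{1+\alpha}$. Since $\xi_I^\alpha$ is uniform on $(0,1)$,
\[
\E\big((\alpha/\ell)\xi_I^{1+\alpha}\big)^{-\alpha/4}=\frac{\ell^{\alpha/4}\alpha^{-\alpha/4}}{1-(1+\alpha)/4}\le\frac{16}{11}\,e^{1/(4e)}\,\ell^{\alpha/4}\le2\ell^{\alpha/4}.
\]
Therefore $\E(W^p_{J'})^{-\alpha/4}\le2^{2H}\ell^{1/8}\le4K^2\ell^{1/8}\le4\ell^4$. Combining this with~\eqref{eq:ratio} by the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\subsection{The sketch}

Let $\mu$ be a distribution on $\Sigma^J$. A \emph{table for $\mu$} is a measurable function $F$ on the marked words of all prefixes of $J$. It has value 1 on the empty word and satisfies two conditions:
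\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $0\le F(x)\le\mu(w)$ for all $x=(w,t)$.
\item There is a predictor $q$ with $F(x_{\le i})\le F(x_{<i})\,q_i(x)$ for all $x$ and $i$.
\end{enumerate}
A table is a deterministic function, and the predictor is needed only in the analysis. The \emph{sketch} is the list of the particles with $F(x)>0$, together with their values. By (T2), this list is closed under taking prefixes.

A superscript $F$ means that weights are computed from $y_i=F(x_{\le i})/F(x_{<i})$, with $0/0=0$. These weights can be evaluated from the sketch. Since $y_i\le q_i(x)$, the monotonicity in~\eqref{eq:elastic} gives
\begin{equation}\label{eq:sub}
W^F\le W^q,\qquad\text{and so}\qquad \int W^F\,dx\le1\ \text{ on every prefix of }J.
\end{equation}

The quality of a table is measured by its \emph{loss},
\[
\operatorname{loss}(F)=\sup_{J_0,\,p}\ \int\kappa_p(x)\,\big(\mu(w)-F(x)\big)\,dx .
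\]
Here $J_0$ ranges over the prefixes of $J$, the integral is over marked words on $J_0$, and $p$ ranges over \emph{all} distributions on $\Sigma^{J_0}$. A small loss means that the table reports the probabilities of $\mu$ accurately, whichever distribution supplies the marks.

Fix a threshold $\theta\in(0,1)$. Call $x$ \emph{heavy} for $F$ if $W^F_{J'}(x)\ge\theta$ for every subinterval $J'$ of its domain. To \emph{prune} $F$, set it to zero on all marked words that are not heavy. Each operation forms the function below and then prunes it.
\begin{itemize}[leftmargin=*]
\item \textsc{Letter}: $F(w,t)=1$ if $w$ is the given letter, and $F(w,t)=0$ for other letters.
\item \textsc{Mix}: $F=\sum_vc_vF_v$, for coefficients $c_v\ge0$ with sum 1.
\item \textsc{Concat}: for tables $F_1,F_2$ on adjacent intervals $J_1,J_2$, let $F(x)=F_1(x_1)F_2(x_2)$. Here $x_1$ and $x_2$ are the restrictions of $x$ to the parts of its domain in $J_1$ and $J_2$. The second part may be empty.
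\end{itemize}
The \emph{cost} of an expression built from these operations is defined recursively. A letter has cost 1. A mixture has cost one more than the maximum cost of its arguments. A concatenation has cost one more than the sum of the costs of its two arguments. The number of arguments of a mixture plays no role.

\begin{theorem}\label{thm:sketch}
Let $\eta\in(0,1)$, $D\ge1$ and $\theta=\big(\eta/(2D\ell^4)\big)^{8/\alpha}$. Let $\mu$ be given by an expression of cost at most $D$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The operations produce a table for $\mu$ with loss at most $\eta$.
\item Each sketch has at most $K/\theta$ nonempty entries in expectation. For every integer $1\le r\le\ell/K$, it has more than $4K/\theta$ with probability at most $K3^{-r}$.
\item Each sketch can be computed from the sketches of the arguments, in expected time $K^{O(1)}\theta^{-3}$ per argument.
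\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The operations produce tables.} Condition (T1) is clearly preserved. For (T2), a letter uses the predictor that always predicts it. A mixture uses the average of the predictors of its arguments, with weights proportional to $c_vF_v(x_{<i})$. A concatenation uses the first predictor on $J_1$ and the second on $J_2$. Pruning keeps the predictor, because prefixes of heavy words are heavy.

\emph{Loss before pruning.} A letter has loss zero. By linearity, the loss of a mixture is at most the largest loss of an argument. For a concatenation $\mu=\mu_1\otimes\mu_2$, prefixes inside $J_1$ contribute at most $\operatorname{loss}(F_1)$. On a longer prefix write $w=w'w''$ for the two parts of the word. Then
\[
\mu(w)-F(x)\le\big(\mu_1(w')-F_1(x_1)\big)\mu_2(w'')+\mu_1(w')\big(\mu_2(w'')-F_2(x_2)\big).
\]
Integrate against $\kappa_p$ and use the restriction property. In the first term, the marks of $x_1$ are drawn for the marginal of $p$ on $J_1$. For each fixed $w''$ this term thus contributes at most $\mu_2(w'')\operatorname{loss}(F_1)$. In the second term, the marks of $x_2$ are drawn for $p(\cdot\mid w')$. For each fixed $w'$ it contributes at most $\mu_1(w')\operatorname{loss}(F_2)$. The loss is therefore at most $\operatorname{loss}(F_1)+\operatorname{loss}(F_2)$.

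\emph{Loss due to pruning.} Let $F$ be a table with predictor $q$. Fix a prefix $J_0$ and a distribution $p$ on $\Sigma^{J_0}$. If $F(x)>0$, then $F(x)=\prod_iy_i$ with $0<y_i\le q_i(x)$. By~\eqref{eq:elastic}, the function $(\prod_iy_i)\,W_{J'}(y,t)^{-\alpha/8}$ is nondecreasing in every $y_i$. Summing over the intervals $J'\subseteq J_0$, we obtain
\[
F(x)\,\mathbf 1[x\text{ is not heavy}]
\le\theta^{\alpha/8}\sum_{J'}F(x)\,W^F_{J'}(x)^{-\alpha/8}
\le\theta^{\alpha/8}\sum_{J'}\Big(\prod_iq_i(x)\Big)W^q_{J'}(x)^{-\alpha/8}.
\]
There are at most $K^2\le\ell^2$ such intervals. By Lemma~\ref{lem:main}, pruning increases the loss by at most $2\ell^4\theta^{\alpha/8}=\eta/D$. Induction on the expression proves (i).

\emph{Size.} On each of the at most $K$ prefixes, \eqref{eq:sub} bounds the number of heavy particles by $Z/\theta$, where $Z=\sum_xW^q(x)$ is the sum in Lemma~\ref{lem:moments}. We have $\E Z=1$. For $r\le\ell/K$ we also have $\Pr[Z>4]\le(e^{1/4}/4)^r\le3^{-r}$. This proves (ii).

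\emph{Time.} Sketches are stored in hash tables, so testing whether a candidate is heavy takes expected time $K^{O(1)}$. For \textsc{Letter}, scan the Poisson process until the weight falls below $\theta$. For \textsc{Mix}, add the lists and test each entry.

For \textsc{Concat}, first copy the sketch of $F_1$. Then consider each pair of a full-length entry $x_1$ of the first sketch and a nonempty entry $x_2$ of the second. The two sketches are independent, so there are at most $K/\theta^2$ pairs in expectation. A pair determines all $y_i$. It also determines all marks except those of the dyadic intervals that cross the boundary between $J_1$ and $J_2$. These intervals form a chain $I_1\subset I_2\subset\cdots$ of length at most $H$.

Choose their marks by depth-first search. At level $j$, scan the appropriate Poisson process until $\omega_{I_j}<\theta$. No heavy particle is missed, since $\omega_{I_j}$ decreases in $t_{I_j}$ and is at least $\theta$ for a heavy particle. These processes are independent of the two sketches. All $\omega_I$ are at most 1, so by~\eqref{eq:mass} the expected sum of $\omega_{I_j}$ over all choices of $t_{I_1},\dots,t_{I_j}$ is at most 1. The search therefore accepts at most $1/\theta$ choices per level in expectation. This proves (iii).
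\end{proof}

\subsection{Coordinated sampling}

From now on the distributions are on $\Sigma^K$. The procedure \textsc{Sample} gives every particle $x$ of full length an independent shared exponential variable $e_x$. Among the stored ones, it selects the particle that minimizes $e_x/W^F(x)$ and returns its word. If there is none, it selects a dummy particle with a fixed word.

The analysis has two steps. The weights computed from a sketch are close to the true weights $W^\mu$, and the true weights of similar distributions are similar.

\begin{lemma}\label{lem:decode}
If $F$ is a table for $\mu$ with loss at most $\eta$, then $\int|W^F-W^\mu|\,dx\le4K\eta$.
\end{lemma}
\begin{proof}
For $\mu(w)>0$ let $f_i=1-F(x_{\le i})/\mu(w_{\le i})\in[0,1]$. By (T1), the numbers that define $W^F$ satisfy $y_i\ge(1-f_i)\,\mu(w_i\mid w_{<i})$. Thus~\eqref{eq:elastic} gives
\[
W^F\ge W^\mu\prod_i(1-f_i)^2\ge W^\mu\Big(1-2\sum_if_i\Big).
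\]
In the definition of the loss, take $J_0=\{1,\dots,i\}$ and let $p$ be the marginal of $\mu$. With the restriction property this gives $\int W^\mu f_i\,dx\le\eta$. Hence $\int(W^\mu-W^F)_+\,dx\le2K\eta$. Since $\int W^F\,dx\le1=\int W^\mu\,dx$, the integral of the negative part is no larger.
\end{proof}

\begin{lemma}\label{lem:stable}
If $\mu$ and $\nu$ are at total variation distance $\delta$, then $\int|W^\mu-W^\nu|\,dx\le2\delta+\pi\sqrt{\alpha H\delta}$.
\end{lemma}
\begin{proof}
Let $\mu_z=(1-z)\mu+z\nu$, and consider only words in the union of the two supports. For each $x$, the function $z\mapsto W^{\mu_z}(x)$ is smooth and positive on $(0,1)$. It is also continuous at the endpoints. If $w$ has probability zero at an endpoint, one of its conditional probabilities tends to zero, and so does its weight.

By~\eqref{eq:elastic}, we have $\partial_z\ln W^{\mu_z}=\sum_id_i\Lambda_i$, where
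\[
d_i=\partial_z\ln\mu_z(w_i\mid w_{<i}),\qquad \Lambda_i=\prod_{I\ni i}(1+\alpha)(1-\xi_I).
\]
Draw $x$ with density $W^{\mu_z}$. Then $w$ has law $\mu_z$, and the $\xi_I$ are independent of $w$ and of each other. Each factor of $\Lambda_i$ has mean 1 and second moment $2(1+\alpha)/(2+\alpha)\le1+\alpha/2$. Hence
\[
\E(\Lambda_i-1)^2\le(1+\alpha/2)^H-1\le\alpha H .
\]
The $d_i$ are martingale differences with sum $(\nu(w)-\mu(w))/\mu_z(w)$. Therefore $\E|\sum_id_i|=2\delta$ and
\[
\sum_i\E d_i^2=\sum_w\frac{(\nu(w)-\mu(w))^2}{\mu_z(w)}\le\frac\delta z+\frac\delta{1-z}=\frac{\delta}{z(1-z)} .
\]
The inequality uses $\mu_z\ge z(\nu-\mu)$ where $\nu>\mu$, and $\mu_z\ge(1-z)(\mu-\nu)$ elsewhere. The terms $d_i(\Lambda_i-1)$ are orthogonal, so
\[
\int|\partial_zW^{\mu_z}|\,dx=\E\Big|\sum_id_i\Lambda_i\Big|\le2\delta+\sqrt{\frac{\alpha H\delta}{z(1-z)}} .
\]
Integrating over $z\in(0,1)$ proves the claim.
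\end{proof}

\begin{theorem}\label{thm:graph}
Let $T$ be a pattern with $K$ nodes and let $\varepsilon\in(0,1)$. On a graph with $m$ edges, \algname{} computes a word $s_u$ for every node in expected time $m\cdot S$ and expected space $O(m)+n\cdot S$, where
\[
S=(K/\varepsilon)^{O(\varepsilon^{-2}\log K)} .
\]
The law of $s_u$ is within total variation distance $\varepsilon/2$ of $\mu_u$. Let $u,v$ be any two nodes, in one graph or in two graphs processed with the same random function, and let $\delta$ be the total variation distance between $\mu_u$ and $\mu_v$. Then
\[
\frac{1-\delta}{1+\delta}-\varepsilon\ \le\ \Pr[s_u=s_v]\ \le\ 1-\delta+\varepsilon .
\]
\end{theorem}
\begin{proof}
Choose $\alpha=\varepsilon^2/(64H)$, $\ell=K$ and $\eta=\varepsilon/(100K)$. The expression that Algorithm~\ref{alg:main} evaluates for $\mu_u$ has cost at most $D=3K$. Indeed, each pattern node contributes one letter, and each pattern edge contributes one mixture and one concatenation. All operations together have $O(mK)$ arguments, so Theorem~\ref{thm:sketch} gives the time bound. It also gives the space bound, since we keep $O(nK)$ sketches and form one mixture at a time.

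Let $F$ be the final table of $u$. Consider the vectors $A=(W^F(x))_x$ and $B=(W^{\mu_u}(x))_x$, indexed by the particles of full length, and let $Z=\|B\|_1$. Let $\bar A=A/\|A\|_1$ if $A\neq0$, and otherwise let $\bar A$ be the point mass on the dummy particle. In both cases
\[
\|\bar A-A\|_1=\big|1-\|A\|_1\big|\le|1-Z|+\|A-B\|_1 .
\]
Lemma~\ref{lem:moments} gives $\operatorname{Var}Z\le e^{2\alpha}-1\le3\alpha$. By~\eqref{eq:campbell} and Lemma~\ref{lem:decode},
\[
\E\|\bar A-B\|_1\le\sqrt{3\alpha}+8K\eta\le0.3\,\varepsilon .
\]
Given the particles, \textsc{Sample} selects according to $\bar A$. By~\eqref{eq:campbell}, the expected mass that $B$ puts on the particles with word $w$ is $\mu_u(w)$. So the law of $s_u$ is within $0.15\,\varepsilon$ of $\mu_u$. This also proves the upper bound on $\Pr[s_u=s_v]$, because two random variables agree with probability at most the overlap of their laws.

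For the lower bound, let $\tau$ be the total variation distance between the vectors $\bar A$ of $u$ and of $v$. By~\eqref{eq:campbell} and Lemma~\ref{lem:stable},
\[
\E\tau\le0.3\,\varepsilon+\delta+\frac\pi2\sqrt{\alpha H}\le\delta+\frac\varepsilon2 .
\]
The function $\tau\mapsto(1-\tau)/(1+\tau)$ is convex, decreasing and 2-Lipschitz on $[0,\infty)$. Now~\eqref{eq:clocks} and Jensen's inequality finish the proof.
\end{proof}

\subsection*{Discussion}

Independent runs of the algorithm give the coordinates of a discrete embedding. The expected fraction of coordinates in which two nodes differ lies between $\delta-\varepsilon$ and $2\delta+\varepsilon$. Each coordinate is a readable sequence or tree of attributes, and the explicit feature map of~\cite{lone} for the Hamming kernel applies to these embeddings. As a distributed algorithm, \algname{} needs as many rounds as the pattern is deep, and the expected message size is at most $S$.

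The pattern controls how fine the roles are. Wide patterns recover Weisfeiler--Leman labeling, in the spirit of the correspondence between this labeling and tree homomorphisms~\cite{dgr}. Define $\chi_0(u)=\att(u)$, and let $\chi_{j+1}(u)$ consist of $\att(u)$ and the multiset of the labels $\chi_j(v)$ for $v\in N(u)$.

\begin{proposition}
Suppose that $P(u,\cdot)$ is uniform on $N(u)$, that all degrees are at most $\Delta$, and that the attribute of a node includes its degree. Let $\varepsilon\in(0,1)$, and let $T$ be the complete $b$-ary tree of depth $k$ with $b\ge32\Delta^2\ln(16\Delta/\varepsilon)$. If $\chi_k(u)=\chi_k(v)$, then $s_u=s_v$. Otherwise $\ov(\mu_u,\mu_v)\le\varepsilon$.
\end{proposition}
\begin{proof}
By induction, the table of $u$ at a pattern node of height $j$ depends only on $\chi_j(u)$. This proves the first claim.

For the second, we show by induction that $\chi_j(u)$ can be decoded from a random word of depth $j$ with error probability at most $\varepsilon/(8\Delta)$. This is trivial for $j=0$. For depth $j+1$, decode the $b$ subtrees of the root. The results are independent, and their common law is within $1/(8\Delta)$ of the law of $\chi_j$ at a random neighbor. Order the labels arbitrarily and apply the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}: an empirical distribution function of $b$ samples deviates somewhere by more than $z$ with probability at most $2e^{-2bz^2}$. Take $z=1/(8\Delta)$. Except with probability $\varepsilon/(8\Delta)$, all empirical frequencies are then within $3/(8\Delta)$ of the true frequencies among the neighbors. Rounding to multiples of $1/|N(u)|$ recovers the multiset. Finally, two distributions that a decoder tells apart with this error have overlap at most $\varepsilon/(4\Delta)$.
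\end{proof}

\subsection*{Semi-streaming model of computation}

Suppose that the weighted edges arrive in an arbitrary fixed order. One pass handles all pattern nodes of the same height. A node cannot keep the sketches of all its neighbors, so it combines them as in a binary counter. Whenever it holds two mixtures of equally many neighbors, it mixes them in proportion to their total weights. At the end of the pass it mixes what remains.

This needs $O(\log n)$ sketches per mixture and raises the cost of the expression to $D=O(K\log n)$. Take $\ell=rK$ with $r=\Theta(\log(nK))$. By Theorem~\ref{thm:sketch}(ii), with probability at least $1-1/n$ no sketch ever has more than $4K/\theta$ entries. The proof of Theorem~\ref{thm:graph} gives the same sampling guarantees for every $\ell\ge K$. For fixed $\varepsilon$ and a pattern of depth $k$, we thus need $k$ passes and $n\cdot(K\log n)^{O(\log K)}$ space.

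\section{An estimator for the overlap kernel}\label{sec:overlap}

Collisions determine the distance between two roles only up to a factor of 2. The sketches give more, because the sketch of one node can be evaluated on the marked words that another node has selected.

\begin{theorem}\label{thm:overlap}
Let $\varepsilon\in(0,1)$. Distributions on $\Sigma^K$ given by expressions of cost at most $D$ have sketches of expected size
\[
S'=(DK/\varepsilon)^{O(\log K)},
\]
computable in expected time $S'$ per argument of an operation. From the sketches of any two of them, $\mu$ and $\nu$, one can compute in expected time $S'$ an estimate $\widehat O$ with $\E|\widehat O-\ov(\mu,\nu)|\le\varepsilon$.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:sketch} with $\alpha=1/(4H)$, $\ell=K$ and $\eta=\varepsilon/(12K)$. Let $F$ and $F'$ be the tables of $\mu$ and $\nu$. Put $g(x)=\min(1,F'(x)/F(x))$ if $F(x)>0$, and $g(x)=0$ otherwise. Summing over the particles of full length, define
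\[
O=\sum_xW^F(x)\,g(x),\qquad O^*=\sum_x\kappa_\mu(x)\min(\mu(w),\nu(w)).
\]
The first sum can be computed from the two sketches. By~\eqref{eq:campbell}, the second has mean $\ov(\mu,\nu)$. It is at most $\sum_xW^\mu(x)$, so its variance is at most $e^{2\alpha}\le2$ by Lemma~\ref{lem:moments}.

Since $gF=\min(F,F')$ and $0\le g\le1$, condition (T1) gives
\[
|g\mu-\min(\mu,\nu)|\le2(\mu-F)+(\nu-F').
\]
Apply Lemma~\ref{lem:decode}, and use the loss bounds of both tables with $p=\mu$:
\[
\E|O-O^*|\le\int|W^F-W^\mu|\,dx+\int\kappa_\mu\,|g\mu-\min(\mu,\nu)|\,dx\le4K\eta+3\eta\le\frac\varepsilon2 .
\]
Let $\widehat O$ be the average of $O$ over $\lceil8/\varepsilon^2\rceil$ independent copies of the sketches. The corresponding average of $O^*$ has standard deviation at most $\varepsilon/2$, which completes the proof.
\end{proof}

For a graph we have $D\le3K$. Run the construction with accuracy $\varepsilon/4$ and take the median of $O(\log n)$ independent estimates. In expected time $m\log n\cdot(K/\varepsilon)^{O(\log K)}$, every node receives a label of expected size $\log n\cdot(K/\varepsilon)^{O(\log K)}$. With probability at least $1-1/n$, the labels of every two nodes determine the distance between their roles up to $\varepsilon$. When $T$ is a path, this is an all-pairs distance oracle for the length-$K$ output distributions of the states of a hidden Markov model.

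The theorem is not limited to graphs. Given a stream of $N$ words from $\Sigma^K$, we can sketch their empirical distribution and its $K$ marginals with binary counters, and concatenate the marginals at the end. Both expressions have cost $O(K\log N)$. Take $\ell=\Theta(K\log(NK))$, as in the semi-streaming algorithm. One pass then estimates the total variation distance between the empirical distribution and the product of its marginals, with expected error $\varepsilon$. With high probability it uses space $(\varepsilon^{-1}K\log N)^{O(\log K)}$, not counting the random function.

\section{Related work}\label{sec:related}

{\bf Coordinated local sampling.}
Propagating random ranks through a graph goes back to Cohen~\cite{cohen}, and min-wise hashing to Broder et al.~\cite{minwise}. NetHash~\cite{nethash} expands a separate tree around each node, at a cost exponential in its depth. NodeSketch~\cite{nodesketch} applies consistent weighted sampling~\cite{ioffe} recursively. Kutzkov~\cite{lone} uses mergeable frequent-item summaries~\cite{mergeable}, and Algorithm~\ref{alg:main} follows that template. In all of these, the universe of sampled objects stays the same from round to round.

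For words in one fixed graph there is a simple polynomial-time method. Draw $O(n\log n)$ words from the average of all roles, evaluate each of them at every node by dynamic programming, and use shared rejection sampling. This takes $O(nmK\log n)$ time, and its samples are not coordinated with those of any other graph.

{\bf Structural roles.}
Rossi et al.~\cite{roles} survey role embeddings, and role2vec~\cite{role2vec} trains them on attributed walks. RoleWalk~\cite{rolewalk} is a recent training-free embedding that transfers across graphs and is built from two laws of a short lazy walk. For a single pair of word distributions, the total variation distance has been studied for hidden Markov models~\cite{kiefer} and for autoregressive oracles~\cite{ptxz}. There the algorithm has access to both distributions together.

{\bf Sketches of tensors.}
In the Euclidean norm, TensorSketch~\cite{tensorsketch} supports sums and tensor products, and Ahle et al.~\cite{ahle} achieve size polynomial in $K$. Draief et al.~\cite{kong} use such sketches for strings read from graph neighborhoods. These sketches approximate inner products. They do not give coordinated samples, and the Euclidean norm of a distribution can be dominated by words of negligible total probability.

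Sketches for the $L_1$ norm that respect tensor products were developed for testing independence in streams~\cite{im}. Braverman and Ostrovsky~\cite{bo} obtained size $(\varepsilon^{-1}\log|\Sigma|)^{K^{O(K)}}$, and Li, Woodruff and Yasuda~\cite{lwy} improved it to $2^{O(K^2)}(\varepsilon^{-1}\log|\Sigma|)^{O(K)}$. The latter sketch is linear and has relative error. Ours is nonlinear, handles nonnegative data and has additive error. In return its size is quasi-polynomial.

{\bf Sources of the techniques.}
Poisson processes and exponential variables are standard in consistent weighted sampling~\cite{ioffe,dms}. Thinning products of weighted lists along a tree is the scheme of divide-and-conquer sequential Monte Carlo~\cite{dcsmc}. The logarithm of a mark is a log-weight plus noise of scale $1/\alpha$, with one noise variable per dyadic interval. This choice is borrowed from the binary tree mechanism for private continual counting~\cite{dnpr,css}, whose $O(\log^2K)$ error corresponds to the logarithm of our sketch size.

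\section{Conclusions and future work}\label{sec:concl}

We have shown that coordinated neighborhood sampling extends from single attributes to entire attributed walks and trees. The running time remains linear in the number of edges, the collision guarantee is nearly optimal, and the embeddings are comparable across graphs. All of this follows from a sketch of quasi-polynomial size that is closed under mixtures and concatenation.

We do not know whether polynomial size is possible. The $\log^2K$ error of the binary tree mechanism is optimal under pure differential privacy~\cite{bdl,hl}. This suggests that a polynomial bound would need a different construction, but we have no lower bound for general sketches. It also remains open whether sketches of similar size exist for $L_0$ and $L_2$ sampling of words, or for signed data. Our analysis relies on prefix masses being nonnegative and additive under merging.

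\begin{thebibliography}{99}\small
\bibitem{mergeable} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4), 2013.
\bibitem{ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.
\bibitem{role2vec} N.~K. Ahmed, R.~Rossi, J.~B. Lee, T.~L. Willke, R.~Zhou, X.~Kong, and H.~Eldardiry. Learning role-based graph embeddings. arXiv:1802.02896, 2018.
\bibitem{bdl} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{bavarian} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L. Rivest, and M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of Computing}, 16, 2020.
\bibitem{bo} V.~Braverman and R.~Ostrovsky. Measuring independence of datasets. In \emph{STOC}, 2010.
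\bibitem{minwise} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.
\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. In \emph{ICALP}, 2010.
\bibitem{rolewalk} M.~Chenebaux. RoleWalk: training-free structural embeddings for directed graphs that transfer across graphs. arXiv:2611.09189, 2026.
\bibitem{cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55(3), 1997.
\bibitem{dms} M.~Daliri, C.~Musco, and A.~T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.
\bibitem{dgr} H.~Dell, M.~Grohe, and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. In \emph{ICALP}, 2018.
\bibitem{kong} M.~Draief, K.~Kutzkov, K.~Scaman, and M.~Vojnovic. KONG: Kernels for ordered-neighborhood graphs. In \emph{NeurIPS}, 2018.
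\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{hl} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{im} P.~Indyk and A.~McGregor. Declaring independence via the sketching of sketches. In \emph{SODA}, 2008.
\bibitem{ioffe} S.~Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. In \emph{ICDM}, 2010.
\bibitem{kiefer} S.~Kiefer. On computing the total variation distance of hidden Markov models. In \emph{ICALP}, 2018.
\bibitem{lone} K.~Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. arXiv:2211.15114, 2022.
\bibitem{lwy} Y.~Li, D.~P. Woodruff, and T.~Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. In \emph{COLT}, 2021.
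\bibitem{dcsmc} F.~Lindsten, A.~M. Johansen, C.~A. Naesseth, B.~Kirkpatrick, T.~B. Sch\"on, J.~A.~D. Aston, and A.~Bouchard-C\^ot\'e. Divide-and-conquer with sequential Monte Carlo. \emph{J. Comput. Graph. Stat.}, 26(2), 2017.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18(3), 1990.
\bibitem{tensorsketch} N.~Pham and R.~Pagh. Fast and scalable polynomial kernels via explicit feature maps. In \emph{KDD}, 2013.
\bibitem{ptxz} E.~Price, K.~Tian, Z.~Xun, and Y.~Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
\bibitem{roles} R.~A. Rossi, D.~Jin, S.~Kim, N.~K. Ahmed, D.~Koutra, and J.~B. Lee. On proximity and structural role-based embeddings in networks: Misconceptions, techniques, and applications. \emph{ACM Trans. Knowl. Discov. Data}, 14(5), 2020.
\bibitem{nethash} W.~Wu, B.~Li, L.~Chen, and C.~Zhang. Efficient attributed network embedding via recursive randomized hashing. In \emph{IJCAI}, 2018.
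\bibitem{nodesketch} D.~Yang, P.~Rosso, B.~Li, and P.~Cudr\'e-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. In \emph{KDD}, 2019.
\end{thebibliography}

\end{document}
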